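# Sharp Identifiability and Polynomial-Time Recovery in Exploratory Hierarchical Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical factor model explains the covariances of $J$ variables by orthogonal factors whose loading sets form a tree. Qiao, Chen and Ying showed that this tree is identifiable when the number of factors is given, the unique variances are assumed to be identified, and three rank requirements hold. Their consistency theorem also presupposes exact solutions of discrete optimization problems. We improve this theory in three ways. First, we prove identifiability from conditions on the ratios between the loadings of a factor and those of its parent, without assuming that the unique variances or the number of factors are identified. Among models with three distinct ratios at each terminal factor, our conditions are necessary and sufficient for identifiability throughout a neighbourhood of the true parameter. Second, we give a polynomial-time method that recovers the tree and estimates the parameters at the root-$N$ rate. Third, we show that under fixed margins the minimax sample size for recovering a tree with $T$ layers is $e^{\Theta(T)}\log J$, and that the method attains this order.

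## 1 Introduction

Psychological and educational tests often measure a broad trait together with successively narrower ones. Hierarchical factor models (Schmid and Leiman, 1957; Yung et al., 1999) describe such tests by nested zero patterns in a loading matrix. The bi-factor model (Holzinger and Swineford, 1937) is the case of two layers. In an exploratory analysis the pattern is unknown and must be inferred from the covariance matrix.

Qiao, Chen and Ying (2026), abbreviated QCY, gave the first general theory for this problem, extending their work on bi-factor models (Qiao et al., 2025). Their theory leaves three questions open. First, their identifiability theorem fixes the number $K$ of factors and assumes that every $K$-factor representation has the same unique variances. Second, it imposes three rank requirements, whose refinement they leave for future work. Third, their consistency theorem treats $J$ as fixed and assumes that certain combinatorial optimization problems are solved exactly, so it gives no polynomial-time guarantee.

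This paper addresses all three questions. We show that the first rank requirement of QCY, together with their necessary size constraint, already implies identifiability. We then weaken that requirement to conditions that involve only a few variables per factor, and prove a converse. Under these weaker conditions we construct a polynomial-time estimator with a finite-sample guarantee. A minimax lower bound shows that its sample size has the right form in both the number of variables and the number of layers.

Several lines of work are related. Fang et al. (2021) and Cui and Xu (2026) characterize identifiability for bi-factor and block-structured models with a given zero pattern. Parshakova et al. (2024) fit multilevel factor models with a given hierarchy. Vanishing minors are a standard tool for finding latent structure (Silva et al., 2006; Kummerfeld et al., 2014; Huang et al., 2022), and sample sizes exponential in depth are familiar for latent trees (Erdős et al., 1999). From QCY we take the top-down recursion and the comparison of rank-one with rank-two covariance blocks. Our splits, and the closure operation that finds them, adapt the split decomposition of Cunningham (1982). Our modules are a weighted version of the notion in Gallai (1967). The new step is a quantitative description of the rank-one cuts of a hierarchical covariance matrix that remains valid when the parent factor has been removed with the wrong scale.

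Section 2 presents the identifiability results, the method and its guarantees. Section 3 gives the computational cost, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Exploratory Hierarchical Factor Analysis

### 2.1 Constraints and identifiability

Let $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda=(\lambda_{ik})$ is $J\times K$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_J)$ is positive definite. The loading set of factor $k$ is $v_k=\{i:\lambda_{ik}\ne0\}$. As in QCY, the model is *hierarchical* if the following hold.

- **C1.** $v_1=\{1,\dots,J\}$.
- **C2.** The loading sets are nonempty and distinct, and any two are nested or disjoint. They therefore form a tree under inclusion.
- **C3.** Each factor either has no child, in which case we call it *terminal*, or has at least two children whose loading sets partition its own.

Factors are labelled by a fixed rule that depends only on the loading sets. We write $\pi(k)$ for the parent of $k$, $D_k$ for its set of descendants, and $T$ for the number of layers. A hierarchical model is *admissible* if $|v_k|\ge3$ for all $k$. We also use two size constraints, the first of which is due to QCY.

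- **C4.** The model is admissible, and $|v_k|\ge7$ for every non-terminal $k$.
- **C5.** No factor with exactly three variables has more than one sibling.

For $k\ne1$ and $i\in v_k$, define the loading ratio
$$r_{ik}=\lambda_{ik}/\lambda_{i,\pi(k)}.$$

**Condition A.** For each terminal factor $k\ne1$, the ratios $r_{ik}$, $i\in v_k$, take at least three values.

**Condition A⁺.** Condition A holds, and the ratios at each terminal factor $k\neq1$ are pairwise distinct.

**Condition B.** For each factor $k\ne1$ and each child $c$ of $k$, the ratios $r_{ik}$, $i\in v_c$, are not all equal.

The true model is $(\Lambda^*,\Psi^*)$. It has $K$ factors and covariance matrix $\Sigma^*$. Two models are *equivalent* if their covariance matrices agree. The letter $Q$ always denotes a diagonal matrix of signs.

**Theorem 1.** *Let the true model be admissible and satisfy Condition B. Let $(\Lambda,\Psi)$ be an equivalent admissible model with any number $K'$ of factors. Assume either that* (a) *$\Lambda^*$ satisfies Condition A⁺, or that* (b) *both $\Lambda^*$ and $\Lambda$ satisfy Condition A.*

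1. *Every loading set of $\Lambda^*$ is a loading set of $\Lambda$. In particular, $K'\ge K$.*
2. *If $\Lambda^*$ satisfies C4 and $K'\le K$, then $\Psi=\Psi^*$ and $\Lambda=\Lambda^*Q$ for some $Q$.*
3. *If $\Lambda^*$ satisfies C4 and C5, the same conclusion holds with no restriction on $K'$.*

**Remark 1.** Theorem 1 of QCY takes $K'=K$. It assumes that $\Lambda^*$ has rank $K$ (their Condition 1), that every $K$-factor representation of $\Sigma^*$ has $\Psi=\Psi^*$ (Condition 2), and that three rank requirements hold (Condition 3). Their requirement 3(1) says that the ratios are pairwise distinct at every factor $k\neq1$. Under C4, this alone implies Conditions A⁺ and B.

The omitted assumptions can all fail at once. Take a tree satisfying C4 whose terminal factors all lie in layer 3. For $k$ in layer $t$ and $i\in v_k$, set $\lambda^*_{ik}=i+t$. Theorem 1 applies. However, the combination of columns with coefficients $1,-2,1$ in layers $1,2,3$ vanishes, so their Conditions 1, 3(2) and 3(3) fail. Condition 2 fails too, because a spare factor can absorb part of a unique variance.

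The next theorem shows that C4, C5 and Condition B are each needed.

**Theorem 2.** *Let the true model be admissible and satisfy Condition A.*

1. *If C4 fails, there are infinitely many equivalent models with the same loading sets.*
2. *If C5 fails, there is an equivalent model with $K+1$ factors.*
3. *If Condition B fails, there are models with the true loading sets, arbitrarily close to the true model, each equivalent to a $K$-factor model with different loading sets.*

*All these models can be chosen to be admissible and to satisfy Condition A.*

Part 1 is known (Fang et al., 2021; QCY, Proposition 1) and is included for completeness.

Call a model *identifiable* in a class if every equivalent member of the class with no more factors agrees with it up to column signs. Call it *stably identifiable* if this holds for all sufficiently close models with the same loading sets. Conditions A, A⁺ and B are open and hold for almost all loadings on an admissible tree. Theorems 1 and 2 therefore give the following characterization.

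**Corollary 1.** *An admissible model satisfying Condition A is stably identifiable among such models if and only if it satisfies C4 and Condition B. Under Condition A⁺, the same equivalence holds among all admissible models. On a given admissible tree, almost all parameters are identifiable if and only if C4 holds.*

**Remark 2.** Assumptions (a) and (b) cannot be replaced by Condition A on $\Lambda^*$ alone. Let $J=9$, with general loadings all equal to 1. Let the group loadings be $(3,4,5)$ on $\{1,2,3\}$ and $(3,4,5,-\frac12,-\frac12,-\frac12)$ on $\{4,\dots,9\}$. Subtract from $\Sigma^*$ the outer products of
$$(1,1,1,-\tfrac12,-1,-\tfrac32,1,1,1),\quad(1,1,1,\tfrac32,2,\tfrac52,0,0,0),\quad(0,0,0,0,0,0,\tfrac12,\tfrac12,\tfrac12).$$
The only nonzero off-diagonal entries left are $11,14,19$ within $\{1,2,3\}$ and $\frac{19}2,\frac{23}2,\frac{29}2$ within $\{4,5,6\}$. Each triple is fitted by one factor. For large $\Psi^*$, this gives an equivalent admissible model in which $\{4,\dots,9\}$ is not a loading set.

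QCY ask in their Remark 3 whether sufficiently many independent pairs of rows could replace requirement 3(1). The following answers this in their setting, where $\Psi^*$ is identified.

**Proposition 1.** *Let $\Lambda^*$ satisfy Conditions A and B. Suppose that, for each $k\ne1$, its submatrix with rows $v^*_k$ and columns $\{\pi(k),k\}\cup D_k$ has full column rank. Then every hierarchical $\Lambda$ with $\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$ equals $\Lambda^*Q$ for some $Q$.*

Their Conditions 1–3 imply these hypotheses, so their Theorem 1 is a special case.

### 2.2 An overview of the method

The method takes a sample covariance matrix $S$ and one threshold $\gamma\in(0,1)$. It estimates one factor at a time and subtracts its contribution. It reports failure if any step is undefined.

**Algorithm 1.** Start with $V=\{1,\dots,J\}$ and $R=S$, and process a pair $(V,R)$ as follows.

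1. Record $V$ as a loading set, and find its child sets as in Section 2.3.
2. Estimate the squared loading of one variable $j\in V$. If $V$ is terminal, take distinct $i,i',j\in V$. If $V$ has at least three children, take $i,i',j$ from three different children. In both cases put $q=R_{ij}R_{i'j}/R_{ii'}$. If $V$ has two children, obtain $(j,q)$ from Algorithm 2.
3. Put $\hat\lambda_j=\sqrt q$. Put $\hat\lambda_x=R_{xj}/\hat\lambda_j$ for $x\in V$ outside the child containing $j$, or for all $x\ne j$ if $V$ is terminal. For the remaining $x\in V$, put $\hat\lambda_x=R_{xi}/\hat\lambda_i$, where $i$ lies outside that child. Extend $\hat\lambda$ by zeros to a column of $\hat\Lambda$.
4. Process each child set with the corresponding block of $R-\hat\lambda\hat\lambda^\top$.

At the end, put $\hat\psi_i=S_{ii}-\sum_k\hat\lambda_{ik}^2$.

### 2.3 A tetrad method for learning child factors

Let $H$ be a symmetric matrix indexed by $V$. For disjoint pairs $\{x,x'\}$ and $\{y,y'\}$, define the tetrad and the associated dissimilarity
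$$t_H(x,x';y,y')=H_{xy}H_{x'y'}-H_{xy'}H_{x'y},\qquad d_H(x,x')=\max_{y,y'\notin\{x,x'\}}|t_H(x,x';y,y')|.$$
Neither depends on the diagonal of $H$. A *cut* $(X,Y)$ is a partition of $V$ into two nonempty sides. It is an *$\eta$-split* if $|t_H(x,x';y,y')|\le\eta$ for all $x,x'\in X$ and $y,y'\in Y$. A cut is *accepted* if

- it is a $\gamma^{15}$-split;
- $|H_{xy}|\ge\gamma$ for all $x\in X$ and $y\in Y$;
- each side contains three variables with pairwise $d_H\ge\gamma$.

Only polynomially many cuts are examined. Given distinct $x,x',y$, start from $\{x,x'\}$. Add a variable $z\ne y$ whenever $|t_H(w,w';z,y)|>\gamma^{15}$ for some $w,w'$ already in the set. Call the final set $X_H(x,x';y)$, and call it accepted if the cut it defines is accepted.

In Step 1 of Algorithm 1, $V$ is declared terminal if no set $X_R(x,x';y)$ is accepted. Otherwise its child sets are the inclusion-minimal accepted sets of this form. Failure is reported if these do not partition $V$.

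With two children, the covariances between them determine the parent's loadings only up to reciprocal rescaling of the two blocks. The scale must be found inside a child.

**Algorithm 2.** For each of the two child sets $U$, fix $j\in V\setminus U$ and let $u=(R_{xj})_{x\in U}$.

1. For each quadruple $(x,x';y,y')$ of distinct variables in $U$, compute
$$\Delta=R_{xy}u_{x'}u_{y'}+R_{x'y'}u_xu_y-R_{xy'}u_{x'}u_y-R_{x'y}u_xu_{y'}.$$
If $|\Delta|\ge\gamma$, call the quadruple a *candidate*, and put $\theta=t_R(x,x';y,y')/\Delta$ and $H=R_{[U,U]}-\theta uu^\top$.
2. Call a candidate *confirmed* if $X_H(x,x';y)$ is accepted for $H$ and does not contain $y'$.
3. Retain the confirmed candidates in $U$. If there are none, retain all candidates in $U$.

Among the candidates retained from both children, choose one with the largest $|\Delta|$. Return its $j$ and $q=1/\theta$.

### 2.4 Theoretical results

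Let $\tau\ge1$ and $0<\delta\le1$. A model has *margin* $(\tau,\delta)$ if

- $\tau^{-1}\le|\lambda_{ik}|\le\tau$ for all $k$ and $i\in v_k$;
- each terminal factor $k\ne1$ has three ratios that are pairwise at least $\delta$ apart;
- each set of ratios in Condition B has range at least $\delta$.

Every model satisfying Conditions A and B has some margin. All other ratios may be tied, so $J$ can grow with the margin fixed. We write $\|\cdot\|_{\max}$ for the largest absolute entry.

**Theorem 3.** *There is a constant $C=C(\tau,\delta)$ with the following property. Let the true model satisfy C4 and have margin $(\tau,\delta)$ and at most $T$ layers. If $\gamma\le C^{-T}$ and $\|S-\Sigma^*\|_{\max}\le\gamma^{18}$, then Algorithm 1 returns exactly the true loading sets. Moreover, for some $Q$,*
$$\|\hat\Lambda-\Lambda^*Q\|_{\max}+\|\hat\Psi-\Psi^*\|_{\max}\le C^T\|S-\Sigma^*\|_{\max}.$$

Let $\mathcal P(J,T,\tau,\delta)$ be the set of centred Gaussian distributions whose models satisfy these assumptions and have $\psi_i\le\tau^2$ for all $i$.

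**Corollary 2.** *For sample size $N$, take $\gamma=(\log J/N)^{1/40}$.*

1. *Fix a model satisfying C4 and Conditions A and B, and suppose that $S-\Sigma^*=O_{\mathbb P}(N^{-1/2})$. Then the loading sets are recovered with probability tending to one, and the parameter errors, up to column signs, are $O_{\mathbb P}(N^{-1/2})$.*
2. *Let $S$ be the second-moment matrix of $N$ independent observations from a member of $\mathcal P(J,T,\tau,\delta)$. There is $C=C(\tau,\delta)$ such that, if $N\ge C^T\log J$, then with probability at least $1-4J^{-2}$ the loading sets are recovered and the entrywise parameter errors, up to column signs, are at most $C^T\sqrt{\log J/N}$.*

**Remark 3.** Part 1 gives the conclusion of Theorem 2 of QCY under weaker hypotheses, since their Conditions 3 and 5 imply C4, A and B whenever $J\ge3$. It needs no optimization oracle. The threshold uses no knowledge of $\tau$, $\delta$, $K$ or $T$.

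**Theorem 4.** *Let $\tau\ge6$, $\delta\le1/12$, $T\ge2$ and $J\ge6(T+1)$. If*
$$N\le\frac{4^T\log J}{36(T+1)},$$
*then every estimator of the loading sets errs with probability at least $1/2$ on some member of $\mathcal P(J,T,\tau,\delta)$.*

Thus, in this range and up to constant factors, the minimax sample size is $e^{\Theta(T)}\log J$. Algorithm 1 loses a constant factor of accuracy at each layer, and Theorem 4 shows that no method avoids an exponential cost in the depth.

## 3 Computation

Let $n=|V|$. One set $X_H(x,x';y)$ is computed in $O(n^3)$ operations, by examining each triple $(w,w',z)$ once. Testing its acceptance takes $O(n^4)$ operations. Step 1 examines at most $n^3$ such sets, and Algorithm 2 at most $n^4$.

The sets in one layer are disjoint. A run that produces $\hat T$ layers therefore uses $O(\hat TJ^8)$ arithmetic operations, comparisons and square roots. Since $\hat T\le J$, the cost is polynomial on every input, with an exponent independent of the tree.

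## 4 Discussions

Loading ratios between consecutive layers govern both the identifiability and the efficient recovery of a factor hierarchy. Three limitations remain.

First, Corollary 1 characterizes stable identifiability under Condition A. It does not classify every degenerate parameter, and it excludes the proportional loadings produced by the Schmid–Leiman transformation. Lemma 1 of QCY shows that two ratios per terminal factor are not enough in general.

Second, the bases of the exponentials in Corollary 2 and Theorem 4 do not match.

Third, the constants and the running time have not been optimized, and we make no claim about numerical performance at moderate sample sizes.

## Appendix

Stars are dropped from the true model, and primes denote a competing model. Let $\lambda_k$ be the $k$th column of the loading matrix, and put
$$M_k=\sum_{l\in\{k\}\cup D_k}\lambda_l\lambda_l^\top.$$
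We have $M_k(x,y)=\lambda_{xk}\lambda_{yk}\ne0$ when $x$ and $y$ lie in different children of $k$, and for all $x,y\in v_k$ when $k$ is terminal. Hence $M_k$ is *connected*: it has a nonzero entry across every cut of $v_k$.

### A. Rank-one cuts

In this section the model is admissible, has margin $(\tau,\delta)$ and has at most $T$ layers. In the Appendix, $f\lesssim g$ and $f=O(g)$ mean $|f|\le C^Tg$ for some $C=C(\tau,\delta)$. A quantity is *small* if it is at most $C^{-T}$ for a sufficiently large such $C$. Note that $\|M_k\|_{\max}\le T\tau^2\lesssim1$. We write $\operatorname{osc}_Xf=\max_Xf-\min_Xf$.

When $K>1$, define a pseudometric $\rho$ on the variables. Put $\rho(x,y)=\min(1,|r_{x\ell}-r_{y\ell}|)$ if $x$ and $y$ lie in the same terminal set $v_\ell$, and $\rho(x,y)=1$ otherwise. Every terminal set contains three variables with pairwise $\rho\ge\delta$.

Let $k\ne1$, and let $a$ be a vector with $\tau^{-1}\le|a_x|\le\tau$ on $v_k$. A nonempty set $X\subsetneq v_k$ is an *$(a,\eta)$-module of $k$* if
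$$\operatorname*{osc}_{x\in X}\frac{\lambda_{x,\pi(k)}}{a_x}\le\eta\qquad\text{and}\qquad\operatorname*{osc}_{x\in X}\frac{M_k(x,z)}{a_x}\le\eta\ \text{ for all }z\in v_k\setminus X.$$

**Lemma 1.** *Let the subtree rooted at $k\neq1$ have at most $h$ layers. Put $L=2\tau^2$, and suppose that $2\tau^4L^h\eta<\delta$.*

1. *An $(a,\eta)$-module $X$ of $k$ lies in one terminal set and has $\rho$-diameter at most $2\tau^4L^h\eta$. Moreover, $\operatorname{osc}_X(\lambda_l/a)\le L^h\eta$ for all $l\in\{k\}\cup D_k$.*
2. *The set $v_k$ is not the union of an $(a,\eta)$-module and an $(a',\eta)$-module of $k$.*

*Proof.* Suppose that $f=\lambda_l/a$ and $g=\lambda_{\pi(l)}/a$ oscillate by at most $\xi$ on $Z\subset v_l$. Since $r_{xl}-r_{yl}=\{f_x-f_y+r_{yl}(g_y-g_x)\}/g_x$, we have
$$\operatorname{osc}_Zr_{\cdot l}\le2\tau^4\xi.\tag{1}$$
So the diameter bound follows from the rest of part 1. Part 2 follows from that bound, because two sets of diameter less than $\delta$ cannot cover a terminal set.

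We prove the rest by induction on the height of $k$. Put $Y=v_k\setminus X$ and $u_x=\lambda_{xk}/a_x$. If $k$ is terminal, any $z\in Y$ gives $\operatorname{osc}_Xu\le\tau\eta$, as required.

Let $k$ be non-terminal. If $Y$ meets a child set $v_d$, any $z\in Y\cap v_d$ gives
$$\operatorname{osc}_{X\setminus v_d}u\le\tau\eta.\tag{2}$$
By (1) and the margin in Condition B, $X\setminus v_d$ contains no child set. Hence $Y$ meets every child set, and (2) holds for every child $d$.

Choose a child $c$ that meets $X$. For $x\in X\cap v_c$ and $z\in Y\cap v_c$,
$$M_c(x,z)/a_x=M_k(x,z)/a_x-u_x\lambda_{zk}.$$
By (2), $X\cap v_c$ is therefore an $(a,L\eta)$-module of $c$.

Suppose that there is $y\in X\setminus v_c$. Comparing rows $x$ and $y$ of $M_k$ gives $|M_c(x,z)/a_x+(u_x-u_y)\lambda_{zk}|\le\eta$, and so
$$\left|\frac{M_c(x,z)}{\lambda_{zk}}-a_x(u_y-u_x)\right|\le\tau^2\eta.$$
The subtracted term does not depend on $z$. Thus $Y\cap v_c$ is a $(\lambda_k,L\eta)$-module of $c$, contradicting part 2 for $c$. Hence $X\subset v_c$. Part 1 for $c$, together with (2), completes the induction. ∎

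**Lemma 2.** *Let $\mathcal C$ be a set of at least two children of $k$, and let $\sigma\ne0$. On $\bigcup_{c\in\mathcal C}v_c$, put*
$$G=\sigma\lambda_k\lambda_k^\top+\sum_{c\in\mathcal C}M_c.\tag{3}$$

1. *Let $(X,Y)$ be an $\eta$-split of $G$, with $\eta/|\sigma|$ small. Then either $X$ is a union of child sets, or one side is a $(\lambda_k,\tau^3\eta/|\sigma|)$-module of a child.*
2. *If $x,x'\in v_c$ with $c\in\mathcal C$, then $\rho(x,x')\lesssim d_G(x,x')/|\sigma|$.*

*Proof.* For distinct $x,x',z\in v_c$ and $y\notin v_c$, direct expansion gives
$$t_G(x,x';z,y)=\sigma\lambda_{xk}\lambda_{x'k}\lambda_{yk}\left\{\frac{M_c(x,z)}{\lambda_{xk}}-\frac{M_c(x',z)}{\lambda_{x'k}}\right\}.\tag{4}$$
Suppose that both sides meet $v_c$. If $Y\not\subset v_c$, then (4) shows that $X\cap v_c$ is a module with the stated parameters. The same holds with the sides exchanged. By Lemma 1(2), the two pieces cannot both be modules. So one side lies in $v_c$, and that side is a module.

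For part 2, (4) shows that $\{x,x'\}$ is a $(\lambda_k,\tau^3d_G(x,x')/|\sigma|)$-module of $c$. Apply Lemma 1 if this parameter is small, and use $\rho\le1$ otherwise. ∎

We next allow an error in the scale of the parent. On $v_k$, put
$$G=M_k+s\,aa^\top,\qquad a=\lambda_{\pi(k)},\tag{5}$$
with $s=0$ if $k=1$. Call a quadruple $(x,x';y,y')$ of distinct variables in $v_k$ *regular* if no child set of $k$ meets both pairs. If $k$ is terminal, every quadruple is regular. For $k\ne1$ and a regular quadruple, the four entries have the form $a_xa_y(s+r_{xk}r_{yk})$. Hence
$$t_G(x,x';y,y')=s\,a_xa_{x'}a_ya_{y'}(r_{xk}-r_{x'k})(r_{yk}-r_{y'k}).\tag{6}$$
Call a set *$\zeta$-tight for $G$* if both $\rho$ and $d_G$ are at most $\zeta$ on all its pairs.

**Lemma 3.** *Let $k$ be non-terminal, let $G$ be as in (5), and let $\beta\ge\max(1,|s|)$. Let $(X,Y)$ be an $\eta$-split of $G$ with $|G_{xy}|\ge1/\beta$ across the cut. Suppose that $\zeta=\beta^3\eta^{1/3}$ is small. Then either $X$ is a union of child sets of $k$, or one side is a union of at most two sets that are $O(\zeta)$-tight for $G$.*

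*Proof.* We first note that modules are tight. Let $\tau^{-1}\le|w_x|\le\tau$. If $G_{xz}/w_x$ oscillates by at most $\xi$ over $x\in Z$ for every $z$, then expanding the tetrad gives $d_G\le2\tau\xi\|G\|_{\max}$ on $Z$. For small $\xi$, Lemma 1 therefore has two consequences:

- a $(\lambda_k,\xi)$-module of a child of $k$ is $O(\xi)$-tight for $M_k$;
- an $(a,\xi)$-module of $k$, or of a child of $k$, is $O(\beta\xi)$-tight for $G$.

Put $\omega=\eta^{1/3}$. If $|s|\le\omega$, the tetrads of $G$ and $M_k$ differ by $O(\omega)$. The result then follows from Lemma 2 applied to $M_k$.

Suppose that $|s|>\omega$. Call a set *flat* if it is empty or $r_{\cdot k}$ oscillates on it by at most $\tau^2\omega$. No child set is flat. By (6), for each child $c$,
$$X\cap v_c\text{ is flat or }Y\setminus v_c\text{ is flat},\tag{7}$$
and likewise with the sides exchanged.

Let $\{y,y'\}\subset Y$ be flat, and suppose that some $x_0\in X$ lies in a child containing neither variable. Write $n_{xy}=G_{xy}/a_y$. Then $|n_{x_0y}-n_{x_0y'}|\le\tau^3\omega$. For any $x\in X$,
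$$n_{x_0y}(n_{xy'}-n_{xy})=\frac{t_G(x_0,x;y,y')}{a_ya_{y'}}+n_{xy}(n_{x_0y'}-n_{x_0y}).$$
Here $|n_{x_0y}|\ge(\beta\tau)^{-1}$ and $|n_{xy}|\lesssim\beta$. Since $n_{xy}=M_k(x,y)/a_y+sa_x$, it follows that
$$|M_k(x,y)/a_y-M_k(x,y')/a_{y'}|\lesssim\beta^2\omega\qquad(x\in X).\tag{8}$$
Within a child $c$, we have $M_c(x,y)/a_y=M_k(x,y)/a_y-\lambda_{xk}r_{yk}$. This proves the following statement, which also holds with the sides exchanged.

(†) *If $Y\cap v_c$ is nonempty and flat, and $X\not\subset v_c$, then $Y\cap v_c$ is an $(a,O(\beta^2\omega))$-module of $c$.*

Suppose that one side, say $Y$, lies in a child set. Then $X$ contains another child set, so $Y$ is flat by (7). Statement (†) finishes the proof.

Now suppose that neither side lies in a child set. For each child $c$, at least one of $X\cap v_c$ and $Y\cap v_c$ is not flat. This is clear if one of them is empty, and otherwise follows from (†) and Lemma 1(2). We may therefore assume that $X\cap v_c$ is not flat for some $c$. By (7), $Y\setminus v_c$ is flat. So $X\cap v_d$ is not flat for any child $d$, and (7) shows that every $Y\setminus v_d$ is flat.

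If $k$ has two children, (†) shows that $Y$ is a union of two modules. If it has at least three, any two variables of $Y$ avoid a common child, and that child meets $X$. Then (8) applies to every pair in $Y$, so $Y$ is an $(a,O(\beta^2\omega))$-module of $k$. In both cases the modules are $O(\zeta)$-tight. ∎

### B. Proof of Theorem 1

We use the lemmas with $\eta=0$. All matrix equalities in this section concern off-diagonal entries.

**Step 1: a property of the competing model.** Let $l'$ be a non-terminal competing factor, and put $G=M'_{l'}$. Each child set of $l'$ defines a $0$-split of $G$ with nonzero cross entries. We claim:

(R) *Neither side of this split is a union of at most two sets that are $0$-tight for $G$.*

Each side contains a competing terminal set, and so has at least three variables. Under (a), $0$-tight sets have at most one element, which proves (R).

Under (b), it suffices to show that two variables $x,x'$ of a competing terminal set with $d_G(x,x')=0$ have the same competing ratio. Their rows are proportional, say $G_{xz}=\kappa G_{x'z}$ for $z\ne x,x'$. Let $l'=l_0,\dots,l_m$ be the path to their terminal factor. For $i<m$, take $z\in v'_{l_i}\setminus v'_{l_{i+1}}$. For $i=m$, take a third variable $z\in v'_{l_m}$. Then
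$$\sum_{h\le i}(\lambda'_{xl_h}-\kappa\lambda'_{x'l_h})\lambda'_{zl_h}=0.$$
Induction on $i$ gives $\lambda'_{xl_i}=\kappa\lambda'_{x'l_i}$ for all $i$. So the ratios agree, and (R) follows from Condition A.

**Step 2: proof of part 1.** Say that a true factor $k$ is *matched with offset $s$* if $v_k$ is the loading set of a competing factor $k'$ and $M'_{k'}$ has the form (5). The root is matched with offset zero.

Let a non-terminal $k\ne1$ be matched with offset $s$. There is a $0$-split of $M'_{k'}$ whose sides are unions of true child sets. This is trivial if $k'$ is terminal, and otherwise follows from Lemma 3 and (R). By Condition B, each side contains a pair with different ratios $r_{\cdot k}$. Equation (6) gives $s=0$.

So for every matched non-terminal $k$, the matrix $M'_{k'}$ has the form (3) with $\sigma=1$. Consider any competing factor $l'$ whose matrix has the form (3), with $|\mathcal C|\ge2$ and some real coefficient $\sigma$. Connectedness gives $\sigma\ne0$. By Lemma 2(2), some tetrad is nonzero, so $l'$ is non-terminal. By Lemma 1, a $(\lambda_k,0)$-module of a child is $0$-tight for (3). Lemma 2(1) and (R) therefore show that each child set $X$ of $l'$ is a union of true child sets.

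Comparing entries between different child sets $X$ and $X'$ gives nonzero constants $\alpha_X$ with
$$\lambda'_{l'}=\alpha_X\lambda_k\ \text{ on }X,\qquad\alpha_X\alpha_{X'}=\sigma.\tag{9}$$
The matrix of the competing child on $X$ again has the form (3), now with coefficient
$$\sigma_X=\sigma-\alpha_X^2.\tag{10}$$
Repeat this argument until each set is a single true child set. This shows that every child of $k$ is matched, and part 1 follows by induction.

We record one more fact. Suppose that a true terminal factor $c\neq1$ has at least four variables and its match is terminal. By Condition A, $v_c$ contains two disjoint pairs, each with different ratios. By (6), the offset of $c$ is zero.

**Step 3: proof of part 2.** By part 1, the two trees agree. At a non-terminal factor $k$, the children have offsets $1-\alpha_c^2$, with $\alpha_c\alpha_d=1$ for $c\ne d$.

With at least three children, these equations force all $\alpha_c$ to equal one common value $\pm1$. With two children, C4 implies that one child is non-terminal or has at least four variables. Its offset is zero by Step 2, and the same conclusion follows.

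Thus all non-terminal columns agree up to sign, and all offsets vanish. A terminal column has at least three nonzero entries, so their pairwise products determine it up to sign. Finally, the diagonal of $\Sigma$ determines $\Psi$.

**Step 4: proof of part 3.** It suffices to show that every competing factor is a match. Equations (9) and (10) imply:

(S) *If $\sigma_X\ge0$ for all child sets $X$, then $\sigma>0$ and every $\sigma_X=0$.*

Indeed, $\sigma\ge\alpha_X^2>0$ for all $X$, while $\sigma^2=\alpha_X^2\alpha_{X'}^2$.

Let $c$ be a true terminal factor, and suppose that its match $c'$ is non-terminal. If the offset were nonzero, (6) would make $r_{\cdot c}$ constant on one side of a child split of $c'$. That side would be $0$-tight, contrary to (R). So $M'_{c'}=\lambda_c\lambda_c^\top$.

Every factor below $c'$ then has matrix $\sigma\lambda_c\lambda_c^\top$, with nonzero coefficients obeying (9) and (10). A terminal such factor has $\sigma>0$, because the product of its three entries on any triple of variables is positive. Applying (S) to a factor whose children are all terminal gives a contradiction. Hence $c'$ is terminal.

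It remains to exclude competing factors lying strictly between the match $k'$ of a non-terminal $k$ and the matches of its children. By Step 2, there are none if $k$ has two children. If $k$ has at least three, C5 and Step 2 show that all its children have offset zero. Applying (S) from the bottom up, every intermediate factor has a positive coefficient. But (S) at $k'$ says that all children of $k'$ have coefficient zero. So there is no intermediate factor. Thus $K'=K$, and part 2 applies. ∎

### C. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The map $(\mu_1,\mu_2,\mu_3)\mapsto(\mu_1\mu_2,\mu_1\mu_3,\mu_2\mu_3)$ is locally invertible when all coordinates are nonzero. A factor with three variables can therefore absorb any sufficiently slight change of the off-diagonal entries on its loading set.

If C4 fails, take a factor $k$ with two children of size three, and let $c$ be one of them. If C5 fails, take a factor $k$ with at least three children, including a child $c$ of size three. For $\alpha<1$ close to 1, replace $\lambda_k$ by $\lambda_k/\alpha$ on $v_c$ and by $\alpha\lambda_k$ on $v_k\setminus v_c$. The cross covariances are unchanged, and $\lambda_c$ can absorb the change within $v_c$.

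The term $(1-\alpha^2)\lambda_k\lambda_k^\top$ remains on $v_k\setminus v_c$. In the first case, the other child absorbs it. In the second, add a factor with loadings $\sqrt{1-\alpha^2}\,\lambda_k$ on that set. A slight change of $\Psi$ restores the diagonal, and Condition A is preserved. This proves parts 1 and 2.

For part 3, suppose that $r_{ik}=r_0$ on a child set $v_c$, and put $p=\pi(k)$. Perturb $\lambda_k$ on $v_k\setminus v_c$ so that its ratios there avoid $r_0$ and $-1/r_0$. Replace the columns $\lambda_p,\lambda_k$ by
$$\frac{\lambda_p+r_0\lambda_k}{\sqrt{1+r_0^2}},\qquad\frac{\lambda_k-r_0\lambda_p}{\sqrt{1+r_0^2}}.$$
This rotation preserves $\Lambda\Lambda^\top$, and the new supports are $v_p$ and $v_p\setminus v_c$. In the new tree, $v_p$ has children $v_c$ and $v_p\setminus v_c$. The children of the latter are the former siblings of $k$ and of $c$, of which there are at least two in total. The new model is therefore admissible, and $v_k$ is not one of its loading sets. The rotation involves no terminal column, so a further arbitrarily slight perturbation of those columns gives Condition A in both models. ∎

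**Proof of Proposition 1.** The case $K=1$ is immediate, so let $K>1$. Condition A then makes the true model admissible. Let $W_k$ be the span of $\{\lambda_l:l\in\{k\}\cup D_k\}$.

No nonzero vector in $W_k$ is supported on a proper subset of a terminal set. This is clear if $k$ is terminal. Otherwise such a vector vanishes on every child set but one, say $v_c$. The rank assumption on the other children places it in $W_c$, and induction applies.

Suppose that $M'_{k'}=M_k$, including the diagonal, as holds at the root. All competing columns in the subtree of $k'$ then lie in $W_k$. If $k$ is terminal, they are multiples of $\lambda_k$, so $k'$ is terminal and $\lambda'_{k'}=\pm\lambda_k$.

If $k$ is non-terminal, so is $k'$, by Lemma 2(2). Each side of a child split of $k'$ supports a competing column, and so is not a proper subset of a true terminal set. By Lemmas 1 and 2, the child sets of $k'$ are unions of true child sets. Thus (9) holds with $\sigma=1$.

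Expand $\lambda'_{k'}$ in the true columns spanning $W_k$. By the rank assumption, every $\alpha_X$ equals the coefficient of $\lambda_k$. Hence $\lambda'_{k'}=\pm\lambda_k$. After this factor is subtracted, connectedness shows that each competing child set is a single true child set, with the same matrix. Induction completes the proof. ∎

### D. Proofs of Theorem 3 and Corollary 2

Throughout this section, $\gamma$ is small and $\eta=\gamma^{15}$.

**Lemma 4.** *Let $G$ be as in (5), with $|s|\lesssim1/\gamma$. Let $H-G=O(\gamma^{17})$ entrywise off the diagonal.*

1. *If $k$ is non-terminal, both sides of every accepted cut of $H$ are unions of child sets.*
2. *If $s=0$ and $k$ is terminal, no cut is accepted.*
3. *If $s=0$, $c$ is a child of $k$, $x,x'\in v_c$, $\rho(x,x')\ge\delta/3$ and $y\in v_k\setminus v_c$, then $X_H(x,x';y)=v_c$, and this set is accepted.*

*Proof.* The tetrads of $H$ and $G$ differ by $O(\gamma^{16})$, and hence by at most $\eta$.

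An accepted cut is a $2\eta$-split of $G$ whose cross entries have absolute value at least $\gamma/2$. Lemma 3 applies with $\beta\lesssim1/\gamma$ and $\zeta\lesssim\gamma^2$. Each side contains three variables with pairwise $d_G\ge\gamma/2$. Two $O(\gamma^2)$-tight sets cannot cover them, which proves part 1.

In part 2, all tetrads of $G$ vanish, so $d_H\le\eta<\gamma$.

In part 3, the growing set never leaves $v_c$, because $v_c$ defines a $0$-split of $G$. If it stopped at a proper subset of $v_c$, then (4) would make that subset a $(\lambda_k,2\tau^3\eta)$-module. Lemma 1 would give $\rho(x,x')\lesssim\eta$, a contradiction.

The cut defined by $v_c$ is an $\eta$-split of $H$, and its cross entries are at least $\tau^{-2}-O(\gamma^{17})\ge\gamma$ in absolute value. Each side contains a terminal set. By Lemma 2(2), that set contains three variables with pairwise $d_G\ge2\gamma$, and hence $d_H\ge\gamma$. So the cut is accepted. ∎

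**Proof of Theorem 3.** Put $\epsilon=\|S-\Sigma\|_{\max}$. The constants $C_0,C_1,\dots$ below depend on $(\tau,\delta)$ but not on $T$.

Suppose that Algorithm 1 reaches $V=v_k$, with $R$ within $e$ of $M_k$ off the diagonal, where $e\lesssim\gamma^{18}$. We show that it finds the children of $k$, estimates $\lambda_k$ up to sign within $C_0e$, and passes residuals with error at most $C_0e$ to the children. Induction then bounds all these errors by $C_0^T\epsilon$. This also justifies the assumption on $e$, and the bound for $\hat\Psi$ follows because each variable loads on at most $T$ factors.

By Lemma 4, Step 1 is correct. If $k$ is terminal or has at least three children, each entry used in Step 2 is within $e$ of a product of two loadings. Hence $|q-\lambda_{jk}^2|\le C_1e$.

Now let $k$ have two children, and write $b=\lambda_k$. Consider $U=v_c$ in Algorithm 2. Every candidate has $|\theta|\lesssim1/\gamma$. So, off the diagonal,
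$$H=M_c+s\,bb^\top+O(\gamma^{17}),\qquad s=1-\theta b_j^2.\tag{11}$$
For a quadruple that is regular for $c$, put
$$P=b_xb_{x'}b_yb_{y'}(r_{xc}-r_{x'c})(r_{yc}-r_{y'c}).$$
For every real $\vartheta$, the tetrad of $R_{[U,U]}-\vartheta uu^\top$ equals $t_R-\vartheta\Delta$. By (6), when $e=0$ we therefore have $t_R=P$ and $\Delta=b_j^2P$. The entries of $M_k$ involved have absolute value at most $2\tau^2$. So, in general,
$$|t_R-P|+|\Delta-b_j^2P|\le C_2e,\qquad|s|\le C_3e/|\Delta|.\tag{12}$$
In particular, every regular candidate has $H=M_c+O(\gamma^{17})$.

*If $c$ is terminal*, all candidates are regular. None is confirmed, by Lemma 4(2), so all are retained. If $|v_c|\ge4$, take three variables with $\delta$-separated ratios and any fourth variable. The fourth ratio is at least $\delta/2$ from one of the three. Pair these two variables, and pair the other two. This gives $|P|\ge\tau^{-4}\delta^2/2$, so the quadruple is a candidate.

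*If $c$ is non-terminal*, take two children $d,d'$ of $c$. Choose $y,y'\in v_{d'}$ with $|r_{yc}-r_{y'c}|\ge\delta$. We claim that there are $x,x'\in v_d$ with
$$|r_{xc}-r_{x'c}|\ge\delta/2,\qquad\rho(x,x')\ge\delta/3.$$
Suppose not, and take $x_1,x_2\in v_d$ whose ratios $r_{\cdot c}$ differ by at least $\delta$. Then $\rho(x_1,x_2)<\delta/3$, and every variable of $v_d$ is at $\rho$-distance less than $\delta/3$ from $x_1$ or $x_2$. So $v_d$ has $\rho$-diameter less than $\delta$, a contradiction.

The resulting quadruple is regular and has $|P|\ge\tau^{-4}\delta^2/2$. It is a candidate, and it is confirmed by Lemma 4(3). Hence only confirmed candidates are retained. All of them are regular, by (11) and Lemma 4(1).

By C4, at least one child of $k$ is non-terminal or has at least four variables. The selected candidate is therefore regular and has $|\Delta|\ge\tau^{-6}\delta^2/4$. By (12), $|q-b_j^2|\le C_4e$.

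In all cases, Step 3 divides entries within $e$ of $b_xb_j$ or $b_xb_i$ by estimates bounded away from zero. The errors in the loadings and in the new residuals are thus at most $C_0e$. ∎

**Proof of Corollary 2.** For part 1, $\gamma\to0$, while $\gamma^{18}$ has order $N^{-9/20}$. So Theorem 3 applies with probability tending to one.

For part 2, we use $\mathbb P(|\chi_N^2/N-1|>u)\le2e^{-Nu^2/8}$ for $0<u<1$ (Wainwright, 2019, Chapter 2). Apply this to the sum and the difference of each pair of coordinates, with $u=\sqrt{32\log J/N}$. Since $\Sigma_{ii}\le(T+1)\tau^2$, polarization and a union bound give
$$\|S-\Sigma\|_{\max}\le\sqrt{32}\,(T+1)\tau^2\gamma^{20}$$
with probability at least $1-4J^{-2}$. If $N\ge C^T\log J$ with $C$ large, then $\gamma$ is small and this bound is at most $\gamma^{18}$. Theorem 3 completes the proof. ∎

### E. Proof of Theorem 4

Take a chain of factors $g_1,\dots,g_{T-1}$, starting at the root. Give each $g_t$ a terminal child $\ell_t$, and give $g_{T-1}$ two further terminal children $f_1,f_2$. For $q\in\{1,2,3\}$, define
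$$w_1(q)=(1),\qquad w_t(q)=\bigl(1,\dots,1,\,q,\,-(q+1)/2\bigr)\in\mathbb R^t\quad(t\ge2).$$
Each terminal factor receives three *anchor* variables, one for each $q$.

- An anchor of $\ell_t$ has loadings $w_t(q)$ on $(g_1,\dots,g_t)$. Its loading on $\ell_t$ is $q$ times its loading on $g_t$.
- An anchor of $f_i$ has loadings $w_T(q)$ on $(g_1,\dots,g_{T-1},f_i)$.

Every set of ratios in Conditions A and B then contains $\{1,2,3\}$ or $\{-1,-\frac34,-\frac23\}$. The anchors therefore ensure C4 and the required separation with $\delta=1/12$.

Define a vector $z$, indexed by the factors, by
$$z_{g_t}=2^{t-T},\qquad z_{f_1}=z_{f_2}=1,\qquad z_{\ell_t}=0.$$
For $t\ge2$,
$$\sum_{h=1}^t2^hw_t(q)_h=(2^{t-1}-2)+2^{t-1}q-2^{t-1}(q+1)=-2.$$
So every anchor row has inner product $\pm2^{1-T}$ with $z$. Also, $\|z\|^2\le7/3$.

Put $\kappa=1-2^{1-T}$. Give each of the remaining $n=J-3(T+1)$ variables the same row $x$, with loading $-1$ on every $g_t$, loading $\kappa$ on $f_1$, and zeros elsewhere. Then $x^\top z=0$. Let $\Sigma_0$ be the resulting covariance matrix with $\Psi=4I$.

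For a non-anchor variable $j$, define $\Sigma_j$ by replacing its row with $x-\kappa z$ and its unique variance with $4-\kappa^2\|z\|^2\ge5/3$. This moves $j$ from $f_1$ to $f_2$ and preserves its variance. All nonzero loadings have absolute value in $[1/2,6]$. We obtain $n$ members of $\mathcal P(J,T,\tau,\delta)$ with pairwise different loading sets.

The matrix $E=\Sigma_j-\Sigma_0$ is nonzero only in the entries joining $j$ to an anchor. Hence $\|E\|_F^2\le24(T+1)4^{-T}$. Since $\Sigma_0\succeq4I$ and $\Sigma_j\succeq I$, the corresponding Gaussian distributions satisfy
$$\mathrm{KL}(P_j\|P_0)+\mathrm{KL}(P_0\|P_j)=\tfrac12\operatorname{tr}(\Sigma_0^{-1}E\Sigma_j^{-1}E)\le3(T+1)4^{-T}.$$
By Fano's inequality (Wainwright, 2019, Chapter 15), the largest error probability of any estimator is at least
$$1-\frac{N\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log n}.$$
We have $n\ge J/2\ge9$, so $\log n\ge\frac12\log J$ and $\log2\le\frac13\log n$. Under the stated bound on $N$, the last display is at least $1-\frac16-\frac13=\frac12$. ∎
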